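# Turning Down the Regret with a Chord and a Tangent

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Arini, Veda, Shahaf and Guestrin learn a reader's preferences over blog posts by multiplicative updates. Their main theorem bounds the average regret after $T$ rounds with $n$ features by $\mathcal O(\sqrt{\ln n/T})$. We give a self-contained proof for the same algorithm and learning rate, with an explicit bound valid for every $T$. The proof follows the weight of a single feature and uses three estimates: an exponential lies below its chord, the logarithm lies below its tangent, and a probability is at most one. The simplest earlier proof we know uses these three and two more, including a second-order estimate of the logarithm. Here an exact identity replaces those two.

**Keywords:** Personalization, Regret, Multiplicative Weights

## 1 Introduction

The inequalities behind exponential weights, "though simple, do not afford clear intuition," remarks a recent survey (Hartline, 2026). One such inequality reconciles two scales. When weights grow by powers of $1+\varepsilon$, the usual argument multiplies the learner's reward by $\varepsilon$ and the competitor's reward by $\ln(1+\varepsilon)$. The regret appears only after a Taylor estimate has made the two coefficients agree.

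This paper avoids the mismatch by *subtracting the rewards before estimating anything*. The ratio of two successive weights of a feature depends on the rewards only through their differences. A linear bound on that ratio therefore contains the regret itself.

We apply this observation to the no-regret theorem of El-Arini et al. (2009, Claim 3.2). Their proof constructs a shifted matrix game, invokes a relative-entropy theorem of Freund and Schapire (1999), and estimates the resulting coefficients with a power series. None of these steps is needed here.

The contributions are:

- A direct proof of the theorem at the prescribed learning rate, using no outside result beyond the convexity of the exponential (Section 3).
- A step-by-step comparison with the short proofs already known (Section 4).

## 2 Coverage

We first recall the model of El-Arini et al. Let $\mathcal U$ be a set of $n$ features with weights $w_i\ge 0$, and put $w_{\max}=\max_i w_i$. We assume $n\ge2$ and $w_{\max}>0$, since otherwise the regret is zero. A post $a$ covers feature $i$ to a degree $\mathit{cover}_a(i)\in[0,1]$.

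**Definition 2.1 (Incremental coverage).** *For a list of posts $\mathcal A=(a_1,\dots,a_k)$, the coverage of feature $i$ by the first $l$ posts is*

$$C_l(i)=1-\prod_{s=1}^{l}\bigl(1-\mathit{cover}_{a_s}(i)\bigr).$$

*The incremental coverage of post $a_l$ is $C_l(i)-C_{l-1}(i)$.*

Each factor in the product lies in $[0,1]$, so $0=C_0(i)\le\dots\le C_k(i)\le1$. The incremental coverages of a feature are thus nonnegative and sum to at most one.

## 3 Personalization

### 3.1 Feedback and Regret

In round $t$, the learner holds a probability vector $\pi^{(t)}$ on $\mathcal U$ and shows a list $\mathcal A^{(t)}$. The reader gives its $l$th post a rating $f_l^{(t)}\in\{-1,0,1\}$. The normalized reward of feature $i$ is

$$m_t(i)=\frac{w_i}{2w_{\max}}\sum_{l} f^{(t)}_l\bigl(C^{(t)}_l(i)-C^{(t)}_{l-1}(i)\bigr),$$

which El-Arini et al. denote by $\mathcal M(i,f^{(t)})$. By Section 2, $|m_t(i)|\le\frac12$. A probability vector $\pi$ earns the reward $2w_{\max}\sum_i\pi_i m_t(i)$.

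**Definition 3.1 (Regret).** *The average regret is $\mathit{BestAvgRew}(T)-\mathit{AvgRew}(T)$. The first term is the largest average reward of a fixed probability vector on the lists and ratings of rounds $1,\dots,T$. The second is the average reward of $\pi^{(1)},\dots,\pi^{(T)}$.*

The reward is linear in $\pi$, so some best fixed vector puts all its mass on one feature. Hence

$$\mathit{BestAvgRew}(T)-\mathit{AvgRew}(T)=2w_{\max}\,\max_i\frac1T\sum_{t=1}^T r_t(i),\qquad r_t(i):=\sum_j\pi^{(t)}_j\bigl(m_t(i)-m_t(j)\bigr). \tag{1}$$

### 3.2 Learning the Preferences

The algorithm starts from the uniform vector $\pi^{(1)}_i=1/n$, as in the original proof. Given a learning rate $\beta\in(0,1)$, it sets

$$\pi_i^{(t+1)}=\frac{\pi_i^{(t)}\beta^{-m_t(i)}}{\sum_j\pi_j^{(t)}\beta^{-m_t(j)}}. \tag{2}$$

**Claim 3.2 (El-Arini et al., with an explicit constant).** *Let $T\ge1$, $\varepsilon=\sqrt{2\ln n/T}$ and $\beta=1/(1+\varepsilon)$. For every sequence of lists and ratings,*

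$$\mathit{BestAvgRew}(T)-\mathit{AvgRew}(T)\le 2w_{\max}\sqrt{\frac{2\ln n}{T}}.$$

*Proof.* Put $c=(\beta^{-1}-\beta)/2>0$. For $x\in[-1,1]$,

$$\beta^x-1\le\varepsilon-c(1+x), \tag{3}$$

because the left side is convex, the right side is affine, and they agree at $x=\pm1$.

Fix a feature $i$. Applying $\ln y\le y-1$, then Eq. 2, then Eq. 3, we get

$$\ln\frac{\pi_i^{(t)}}{\pi_i^{(t+1)}}\;\le\;\frac{\pi_i^{(t)}}{\pi_i^{(t+1)}}-1\;=\;\sum_j\pi_j^{(t)}\bigl(\beta^{\,m_t(i)-m_t(j)}-1\bigr)\;\le\;\varepsilon-c\bigl(1+r_t(i)\bigr). \tag{4}$$

Over $t=1,\dots,T$, the left sides sum to $\ln\pi_i^{(1)}-\ln\pi_i^{(T+1)}\ge-\ln n=-T\varepsilon^2/2$. So the average $r$ of $r_1(i),\dots,r_T(i)$ satisfies

$$c(1+r)\;\le\;\varepsilon+\frac{\varepsilon^2}{2}\;=\;\frac{\beta^{-2}-1}{2}\;=\;c(1+\varepsilon).$$

Thus $r\le\varepsilon$, and Eq. 1 gives the claim. $\square$

This is the theorem at full strength. The argument applies to each realized sequence, so the lists and ratings may depend arbitrarily on the learner's weights. The factor $2w_{\max}$ converts normalized rewards back to rewards, and the original statement absorbs it into $\mathcal O(\cdot)$.

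## 4 Evaluation

We compare proofs by the estimates they need to reach Claim 3.2, including those inside any lemma they cite. All bounds in this section are in units of $2w_{\max}$, and $\eta$ denotes $\ln(1+\varepsilon)$.

**The total-weight proof.** The simplest earlier proof we know is the analysis of Hedge for gains (Auer et al., 1995). It fits the prescribed learning rate and also yields the bound $\varepsilon$. Appendix A writes it out so that the following table can be checked.

| Step | Total-weight proof | Section 3 |
|---|---|---|
| An exponential lies below its chord | used | used |
| $\ln y\le y-1$ | used | used |
| One weight is at most the total weight | used | used |
| Second-order estimate $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ | used | not needed |
| Bound on the competitor's total reward, to control the resulting error | used | not needed |
| Auxiliary unnormalized weights and rewards shifted to $[0,1]$ | used | not needed |

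The last row is only bookkeeping. The real saving is the two rows above it, and no new inequality takes their place.

**The proof by Hoeffding's lemma.** This route gives $\ln n/(\eta T)+\eta/8$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2; de Rooij et al., 2014, Section 2.1). It is short once the lemma is granted, but the lemma's usual proof requires a second-derivative bound and Taylor's theorem. At the prescribed rate, one must also compare $\eta$ with $\varepsilon$. The extra work does buy a better constant, about $5\varepsilon/8$ for small $\varepsilon$.

**The proof by a quadratic bound.** One can replace Hoeffding's lemma by $e^x\le1+x+x^2$ for $|x|\le1$, followed by the tangent inequality. This is again a second-order estimate. It also requires bounding the squared rewards, comparing $\eta$ with $\varepsilon$, and treating large $\varepsilon$ separately.

**The proof by stability.** The method of Kalai and Vempala (2005) combines a be-the-leader lemma, a stability lemma, and a bound on the largest perturbation. To apply it to Eq. 2, one must first represent the update as following a leader under Gumbel perturbations (see Hartline, 2026).

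**The original proof.** The error terms in the last display of Appendix A of El-Arini et al. add up to $\frac54\varepsilon+\frac12\varepsilon^2$. The bound $\varepsilon$ proved above is smaller for every $n\ge2$ and every $T$.

## 5 Related Work

The model and the theorem are due to El-Arini et al. (2009). The update is Hedge (Freund & Schapire, 1997), which descends from weighted majority (Littlestone & Warmuth, 1994). The learning rate comes from Freund and Schapire (1999). We claim no novelty for the algorithm or for the numerical bound.

The ingredients of the proof also have precedents. Following $\ln\pi_i^{(t)}$ is the relative-entropy argument of Freund and Schapire (1999) for a competitor concentrated on one feature. It is equivalent to telescoping the mix loss, as in de Rooij et al. (2014). Those analyses estimate the normalizing constant separately from the competitor's term, whereas Eq. 4 moves that term inside the sum first.

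Bounding an exponential by its chord goes back at least to Hoeffding (1963). The use closest to ours is by Schapire and Singer (1999), who apply the chord on $[-1,1]$ to bound AdaBoost's normalizing constant by an affine function of the weak hypothesis's edge. Here it is applied to differences of rewards, and the regret takes the place of the edge. Centering rewards at the competitor is likewise familiar from second-moment analyses, with Balsubramani (2026) a recent example.

What this paper adds is the arrangement of these steps in Eq. 4, together with the observation that the prescribed learning rate then finishes the proof by an identity. We are not aware of an earlier proof in this form, although so elementary a variant could exist as folklore.

## 6 Conclusions

The no-regret theorem for personalized coverage follows from one chain of inequalities for one feature's weight, summed over time. Since the classical proofs are already short, the saving is a matter of a few steps. Taking differences of rewards first removes the second-order estimate and its error term, and the quantity $\ln\beta$ never has to be estimated.

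## A The Total-Weight Proof

This classical argument is included only for the comparison in Section 4. The proof of Claim 3.2 does not use it.

Shift the rewards to $g_t(j)=m_t(j)+\frac12\in[0,1]$, which changes neither the update nor the regret. Fix a feature $i$ and define

$$W_t=\sum_j(1+\varepsilon)^{\sum_{s\le t}g_s(j)},\qquad h_t=\sum_j\pi_j^{(t)}g_t(j),\qquad H=\sum_{t=1}^T h_t,\qquad G=\sum_{t=1}^T g_t(i).$$

By induction, $\pi_j^{(t)}$ is the $j$th summand of $W_{t-1}$ divided by $W_{t-1}$. The chord bound on $[0,1]$ and the tangent bound give

$$\ln\frac{W_t}{W_{t-1}}=\ln\sum_j\pi_j^{(t)}(1+\varepsilon)^{g_t(j)}\le\ln(1+\varepsilon h_t)\le\varepsilon h_t .$$

Since $W_0=n$ and $W_T\ge(1+\varepsilon)^G$, summing yields

$$G\ln(1+\varepsilon)\le\ln n+\varepsilon H.$$

At this point all three estimates of Section 3 have been used, but $G$ and $H$ still have different coefficients. The fourth estimate is $\ln(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$, obtained by integrating $1/(1+u)\ge1-u$ over $[0,\varepsilon]$. The fifth is $0\le G\le T$. Together they give

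$$G-H\le\frac{\ln n}{\varepsilon}+\frac{\varepsilon G}{2}\le\frac{\ln n}{\varepsilon}+\frac{\varepsilon T}{2}=\varepsilon T .$$
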